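# Optimal sampling sets for a Gauss–Markov field cluster at every finite rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent repetitions of a stationary Gauss–Markov field on an interval. Each repetition is observed at the same $k$ points, the observations are compressed at $r$ nats per sample, and the whole field is to be reproduced in mean square. Without a rate constraint, the points should be spread evenly. We show that at every finite rate an optimal set has diameter less than $33e^{5r}k$ correlation lengths, however long the interval is. At two or more bits per sample, and at all sufficiently low rates, we determine the optimum over all sets up to an additive constant. It is attained by an equally spaced block. The block fills the interval above a critical sampling density and keeps a fixed spacing below it. For sparse sampling at low rates, it needs asymptotically half the rate of evenly spread samples.

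**Index Terms.** Fixed-set sampling, Gaussian memoryless field, Lieb–Thirring inequality, sampling rate distortion function, sensor placement.

## I. Introduction

Consider a Gaussian memoryless field on $[0,1]$ with covariance $p^{|u-v|}$, $0<p<1$. It is sampled on a fixed set $A$ of $k$ points, and a block code for the samples is used to reconstruct the entire field. Boda [1] characterized the sampling rate distortion function (SRDf) for each $A$. Example 2 of [1] shows that, among sets containing both endpoints, equal spacing minimizes the distortion at infinite rate. It also remarks that equal spacing is not best at every distortion level. We ask whether, at a finite rate, the samples should cover the field at all, and where they should go if not.

Sampling followed by compression is well understood for a given grid. Kashyap et al. [2] treat fields on an interval. Kipnis and coauthors treat uniformly sampled stationary processes [3] and Wiener processes [4]. The sampler is optimized in [5], but over general linear functionals, so that filtering before sampling is allowed. Causal sampling under a rate constraint is studied in [6].

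The nearest precedent for our answer comes from detection. Sung, Tong and Poor [7] found that, for detecting a Gauss–Markov field in strong noise, equally spaced sensors have a finite best spacing and so should occupy only part of a large field. That effect disappears at high signal-to-noise ratio. Here the samples are noiseless, distortion is charged on the whole interval, all sampling sets compete, and the effect is present at every finite rate.

We make two contributions. First, we bound every gap of an optimal set, for all $k$ and all rates. Second, in a high-rate and a low-rate regime we prove that an equally spaced block is asymptotically optimal, identify its spacing, and show that every optimal set resembles it. The low-rate converse rests on a trace inequality for arbitrary sampling sets. Its proof borrows from the sum rules for Jacobi matrices [8], [9], and it is applied through the integration argument of Aizenman and Lieb [10]. It plays the part of the sharp semiclassical Lieb–Thirring inequality [11].

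Section II describes the model and Section III states the results. Section IV gives the achievability proof and then the converse proofs. Some one-variable estimates are left to the Appendix.

## II. Preliminaries

Rescale the interval to $[0,L]$, $L=\ln(1/p)$, so that $\mathbb E[X_uX_v]=e^{-|u-v|}$. Rates are in nats. A sampling set $A=\{a_1<\dots<a_k\}$ has *gaps* $h_i=a_{i+1}-a_i$. To a gap $h$ we attach
$$q=e^{-h},\qquad s=s(h)=\frac{h}{\sinh h},\qquad \beta=\sqrt{1-q^2},$$
and we write $q_i,s_i,\beta_i$ when $h=h_i$.

Let $\Sigma_A$ be the covariance matrix of $X_A$ and let $K=\Sigma_A^{-1}$. The weight matrix $G$ of [1] is defined by
$$z^TGz=\int_0^L\big(\mathbb E[X_u\mid X_A=z]\big)^2du .$$
Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $G\Sigma_A$. By [1, Proposition 2], the inverse of the SRDf, with distortion measured per unit length, is $D_A(R)=1-V_A(R)/L$, where
$$V_A(R)=\sum_j(\lambda_j-\alpha)^+,\qquad R=\frac12\sum_j\ln^+\frac{\lambda_j}{\alpha}.\tag{1}$$
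We call $\alpha$ the *water level*. Put
$$f_\alpha(\lambda)=\Big(\lambda-\alpha-\alpha\ln\frac\lambda\alpha\Big)\mathbf 1(\lambda>\alpha),\qquad F_\alpha(A)=\sum_jf_\alpha(\lambda_j).$$
The primal and dual forms of reverse water-filling are
$$V_A(R)=\max_{R_j\ge0,\ \sum R_j=R}\ \sum_j\lambda_j(1-e^{-2R_j})=\min_{\alpha>0}\{F_\alpha(A)+2\alpha R\}.\tag{2}$$

**Definition 1.** A $k$-point set is *optimal* at rate $R>0$ if it maximizes $V_A(R)$ among all $k$-point subsets of $[0,L]$.

Optimal sets exist. Indeed, $\mathbb E[X_u\mid X_A]$ varies continuously in $L^2$ with the points, even when points merge, and adding a point never increases distortion.

We next introduce the quantities that describe a long grid of spacing $h$. With $\omega$ uniform on $[0,2\pi]$, let
$$\zeta_h=\frac{e^{\mathrm i\omega}-q}{1-qe^{\mathrm i\omega}},\qquad Y_h=\operatorname{Re}\zeta_h,\qquad \Lambda_h=1+sY_h .$$
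The law of $\zeta_h$ is harmonic measure on the unit circle seen from $-q$. Thus $\mathbb E\zeta_h^n=(-q)^n$ for $n\ge0$, and $\theta=\arg\zeta_h$ has density
$$\frac{\sinh h}{2\pi(\cosh h+\cos\theta)}.\tag{3}$$
Define
$$g_\alpha(h)=\mathbb Ef_\alpha(\Lambda_h),\qquad r_\alpha(h)=\tfrac12\mathbb E\ln^+\frac{\Lambda_h}{\alpha},\qquad \psi(r,h)=\min_{\alpha>0}\{g_\alpha(h)+2\alpha r\}.$$
The minimum is attained where $r_\alpha(h)=r$.

## III. Results

Throughout, $r=R/k$ is the rate per sample and $\ell=L/k$ is the length per sample.

### A. Arbitrary rates

**Theorem 1.** *Let $A$ be optimal at rate $R=kr>0$, with water level $\alpha$. Then every gap of $A$ is less than $8/\alpha$. If $\ell\ge3$, every gap is less than $33e^{5r}$. Consequently, for every $L$,*
$$a_k-a_1<33e^{5r}k .$$

**Example 1.** The mechanism is visible with two points, a large distance $h$ apart, on the whole line. By Lemma 4 below, the eigenvalues are $1-sq/2\pm s/2$. Hence
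$$V_A(2r)=2(1-e^{-2r})-(1-e^{-2r})\,sq+\tfrac14e^{-2r}s^2+O(s^4).$$
Overlap between the samples costs a term of order $he^{-2h}$. Their correlation makes them easier to compress, which gains a term of order $h^2e^{-2h}$. For every finite $r$ the gain dominates at long range.

### B. The optimal set

**Theorem 2.** *There is an absolute constant $r_0>0$ with the following property. Suppose that*
$$\text{(a)}\ \ r\ge\ln4\ \text{ (two bits)},\qquad\text{or}\qquad\text{(b)}\ \ 0<r\le r_0\min(1,\ell).$$
*Then $\psi(r,\cdot)$ has a unique maximizer $h^*(r)$ on $(0,\infty)$. Let $h=\min(\ell,h^*(r))$, let $L=k\ell$, and let $A^\circ\subset[0,L]$ be any $k$-point grid of spacing $h$. For every $k$,*
$$k\psi(r,h)-8\ \le\ V_{A^\circ}(kr)\ \le\ \max_{|A|=k}V_A(kr)\ \le\ k\psi(r,h)+1.\tag{4}$$
*For each $\delta>0$, the number of gaps of an optimal set that lie outside $(h-\delta,h+\delta)$ is bounded independently of $k$. Moreover, optimal sets satisfy $(a_k-a_1)/k\to h$ as $k\to\infty$.*

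Thus the least distortion tends to $1-\psi(r,h)/\ell$. For $\ell\le h^*(r)$, evenly spread samples are asymptotically optimal. For $\ell>h^*(r)$ they are strictly suboptimal, and an optimal set leaves a fraction $1-h^*(r)/\ell$ of the interval empty.

**Proposition 3.** *For $r\ge\ln4$,*
$$\psi(r,h)=1-sq-b(h)^2e^{-2r},\qquad b(h)=\frac{1-q}2\sqrt{1+s}+\frac{1+q}2\sqrt{1-s},$$
*and $h^*(r)\sim2e^{2r}$ as $r\to\infty$. As $r\to0$,*
$$h^*(r)\sim\big(6\sqrt2\,\pi\,(6/5)^{3/2}\,r\big)^{1/4},\qquad \psi(r,h^*(r))\sim4r .$$

*Remarks.* (i) As $\ell\to\infty$, evenly spread samples give $\psi(r,\ell)\to1-e^{-2r}$, which is asymptotic to $2r$ for small $r$. Clustering therefore halves the required rate in the sparse, low-rate limit. At high rates the gain is very small.

(ii) Outside (a) and (b), Theorem 1 still forces clustering, but we have not proved that the cluster is equally spaced. We have not computed a value for $r_0$.

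## IV. Proofs

For $z\in\mathbb R^k$, define the normalized forward and backward innovations
$$p_0=z_1,\quad n_0=z_k,\qquad p_i=\frac{z_{i+1}-q_iz_i}{\beta_i},\quad n_i=\frac{z_i-q_iz_{i+1}}{\beta_i}\qquad(1\le i<k).$$
We treat the index $0$ as an infinite gap: $h_0=\infty$ and $q_0=s_0=0$.

**Lemma 4.** *We have $z^TKz=\sum_ip_i^2=\sum_in_i^2$ and*
$$z^TGz=z^TKz+\sum_is_ip_in_i-\tfrac12e^{-2a_1}z_1^2-\tfrac12e^{-2(L-a_k)}z_k^2.\tag{5}$$
*In particular, $0<\lambda_j<2$. Also $n=Up$ for an orthogonal matrix $U$ with $U_{ii}=-q_i$ and $U_{ij}=0$ whenever $i\ge1$ and $j>i$.*

*Proof.* By the Markov property, $p(X_A)$ and $n(X_A)$ are standard Gaussian vectors. This gives the first claim and $U_{ij}=\mathbb E[n_i(X_A)p_j(X_A)]$, from which the stated entries follow.

On $[a_i,a_{i+1}]$ the conditional mean equals $(p_ie^{u-a_{i+1}}+n_ie^{a_i-u})/\beta_i$. Its square integrates to $\frac12(p_i^2+n_i^2)+s_ip_in_i$. The two end intervals contribute $\frac12(1-e^{-2a_1})z_1^2$ and $\frac12(1-e^{-2(L-a_k)})z_k^2$. Summing gives (5). Finally, $G$ is positive definite and $s_i<1$. ∎

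### A. Achievability proof

We claim that every $k$-point grid $A^\circ$ of spacing $h$ satisfies
$$|F_\alpha(A^\circ)-kg_\alpha(h)|\le8\qquad\text{for all }\alpha>0.\tag{6}$$
By (2), this gives the lower bound in (4).

The claim is trivial for $k\le2$. Otherwise, close the grid into a cycle with one more gap $h$, and consider the forms $\sum p_i^2$ and $\sum(p_i^2+sp_in_i)$ summed over the $k$ cyclic gaps. They are circulant, and their generalized eigenvalues are the values of $\Lambda_h$ at $\omega=2\pi j/k$.

These forms agree with $K$ and $G$ on the subspace $z_1=z_k=0$. The two eigenvalue counting functions therefore differ by at most $2$. Since $f_\alpha$ increases by at most $2$ on $[0,2]$, the two sums of $f_\alpha$ differ by at most $4$. The cyclic sum differs from $kg_\alpha(h)$ by at most the total variation of $\omega\mapsto f_\alpha(\Lambda_h)$, which is at most $4$. ∎

### B. Converse proofs

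**Theorem 1.** The matrix $G-\lambda K$ is tridiagonal, and its $(i,i+1)$ entry is
$$\frac{h_i\coth h_i+\lambda-1}{2\sinh h_i}.$$
This is positive for $\lambda>0$. Hence the eigenvalues are simple, and no eigenvector vanishes at two consecutive indices.

Let $z^1,\dots,z^k$ be $K$-orthonormal eigenvectors, so that $\sum_lz^l(z^l)^T=\Sigma_A$. Fix a gap $h=h_i$ and write
$$x_j=z^j_i,\qquad y_j=z^j_{i+1},\qquad C_{jl}=x_ly_j-x_jy_l,\qquad t_j=h\coth h+\lambda_j-1 .$$
Let $p^j,n^j$ be the values of $p_i,n_i$ at $z^j$. We need two identities:
$$\sum_lC_{jl}^2=x_j^2+y_j^2-2qx_jy_j=(p^j)^2+(n^j)^2+2qp^jn^j,\tag{7}$$
$$p^jn^j=\frac1{2\sinh h}\sum_{l\ne j}\frac{t_lC_{jl}^2}{\lambda_j-\lambda_l}.\tag{8}$$

Identity (7) follows from $\sum x_l^2=\sum y_l^2=1$ and $\sum x_ly_l=q$.

For (8), let $\Pi$ set all coordinates after the $i$th to zero. Then
$$(G-\lambda_lK)\Pi z^l=\frac{t_l}{2\sinh h}(x_le_{i+1}-y_le_i).$$
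Pairing with $z^j$ gives the Christoffel–Darboux relation
$$(\lambda_j-\lambda_l)(\Pi z^l)^TKz^j=\frac{t_lC_{jl}}{2\sinh h}.$$
So the right side of (8) equals $(\Pi\sum_lC_{jl}z^l)^TKz^j$. By the Markov property,
$$\Pi\sum_lC_{jl}z^l=(y_j-qx_j)\,\Pi\Sigma_Ae_i=\frac{y_j-qx_j}{\beta^2}\,\Sigma_A(e_i-qe_{i+1}),$$
and (8) follows.

Now vary $h$, moving $a_{i+1},\dots,a_k$ and $L$ together. At fixed $z$,
$$\partial_hp_i=\frac{n_i}{2\sinh h},\qquad \partial_hn_i=\frac{p_i}{2\sinh h},\qquad s'=\frac{1-h\coth h}{\sinh h}.$$
First-order perturbation theory and (5) give
$$\sinh h\ \partial_h\lambda_j=\tfrac s2\big((p^j)^2+(n^j)^2\big)-(t_j-1)p^jn^j .$$
Put $\gamma_j=(1-\alpha/\lambda_j)^+$ and $\kappa=1-sq\in(0,1)$. Substituting (7) and (8), and pairing $(j,l)$ with $(l,j)$, we get
$$2\sinh^2h\sum_j\gamma_j\,\partial_h\lambda_j=\sum_{\lambda_j>\lambda_l}C_{jl}^2\Big[h(\gamma_j+\gamma_l)-(t_j-\kappa)t_l\frac{\gamma_j-\gamma_l}{\lambda_j-\lambda_l}-\kappa\gamma_l\Big].\tag{9}$$

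Suppose that $h\ge8/\alpha$, so that $h>4$. Then $t_j-\kappa>h+\lambda_j-2\ge h\lambda_j/2$, and $t_l>\max(h-1,h\lambda_l/2)$. There are three cases.

- If $\lambda_l>\alpha$, the difference quotient in (9) is $\alpha/(\lambda_j\lambda_l)$. The bracket is less than $2h-\alpha h^2/4\le0$.
- If $\lambda_l\le\alpha<\lambda_j$, the quotient is at least $\gamma_j/\lambda_j$. The bracket is less than $\gamma_j\big(h-h(h-1)/2\big)<0$.
- If $\lambda_j\le\alpha$, the bracket is zero.

The largest eigenvalue exceeds $\alpha$, and for it the sum (7) is positive. Hence (9) is negative.

Shortening the gap slightly therefore increases $\sum\gamma_j\lambda_j$ with the $\gamma_j$ held fixed. By the primal form in (2), it increases $V_A(R)$. Restoring $L$ to its original value only increases $G$. This contradicts optimality, so $h<8/\alpha$.

It remains to bound $\alpha$ from below. Concavity of the logarithm gives $(\lambda-\alpha)^+\le2\ln^+(\lambda/\alpha)/\ln(2/\alpha)$ for $\lambda\le2$. Thus
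$$\ln(2/\alpha)\le 4R/V_A(R).\tag{10}$$
Let $\ell\ge3$, and compare $A$ with the midpoints of $k$ equal subintervals. By Lemma 4, their eigenvalues sum to at least $k(1-e^{-\ell})\ge0.95k$. Taking $R_j=r$ in (2) and using the optimality of $A$,
$$V_A(R)\ge0.95k(1-e^{-2r})\ge0.95k\,\frac{2r}{1+2r}.$$
Therefore $8/\alpha\le4e^{(2+4r)/0.95}<33e^{5r}$. For $\ell<3$ the diameter bound is trivial. ∎

**Theorem 2.** Both regimes are handled by one type of certificate.

**Definition 2.** Let $T(x)=g_\alpha(h)+g_\alpha'(h)(x-h)$. The pair $(\alpha,h)$ is *certified* if $g_\alpha'(h)\ge0$ and there is a function $H\le T$ on $(0,\infty)$ such that

1. $F_\alpha(A)\le1+\sum_{i=1}^{k-1}H(h_i)$ for all $k$, $L$ and $A$;
2. $\inf_{|x-h|\ge\delta}(T-H)(x)>0$ for every $\delta>0$.

A certified pair is *matched* to $(r,\ell)$ if $r_\alpha(h)=r$, $h\le\ell$, and either $h=\ell$ or $g_\alpha'(h)=0$. Here $\ell=\infty$ is allowed.

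**Lemma 5.** *Under (a) or (b), with $0<\ell\le\infty$, a matched pair exists.*

Assume the lemma and take a matched pair. Applying condition 1 to long grids and using (6) gives $T\ge H\ge g_\alpha\ge0$. In particular $T(0)\ge0$, so for $A\subset[0,k\ell]$,
$$\sum_{i=1}^{k-1}T(h_i)\le kg_\alpha(h)+g_\alpha'(h)\,(a_k-a_1-kh)\le kg_\alpha(h).$$
By (2),
$$V_A(kr)\le k\psi(r,h)+1-\sum_{i=1}^{k-1}(T-H)(h_i).\tag{11}$$

We now identify $h$. For $x\ne h$,
$$\psi(r,x)\le g_\alpha(x)+2\alpha r<T(x)+2\alpha r .$$
So $h$ is the unique maximizer of $\psi(r,\cdot)$ on $(0,\ell]$, and on all of $(0,\infty)$ if $h<\ell$. The case $\ell=\infty$ shows that $h^*(r)$ exists. It follows that $h=\min(\ell,h^*(r))$ in general.

Thus (11) gives the upper bound in (4). For an optimal set, the sum in (11) is at most $9$, so condition 2 bounds the number of exceptional gaps. By (4) and (10), the water level of an optimal set stays bounded away from zero as $k\to\infty$. Theorem 1 then bounds the lengths of the exceptional gaps. Hence $(a_k-a_1)/k\to h$. ∎

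**Lemma 5, case (a).** For a gap $x$ and $t\ge\sqrt{1-s}$, let $w_\pm=(1\pm q)/2$ and
$$\Gamma(x,t)=(1+s)w_-+t^2w_+-\alpha+\alpha\ln\alpha-2\alpha\ln\big(\sqrt{1+s}\,w_-+tw_+\big).$$
We first show that, for $\alpha\le1$ and any $t_i\ge\sqrt{1-s_i}$,
$$F_\alpha(A)\le1+\sum_{i=1}^{k-1}\Gamma(h_i,t_i).\tag{12}$$

By (5), $G\preceq\tilde G$, where
$$z^T\tilde Gz=\tfrac12(z_1^2+z_k^2)+\tfrac14\sum_{i\ge1}\big[(1+s_i)(p_i+n_i)^2+t_i^2(p_i-n_i)^2\big].$$
Since $U_{ii}=-q_i$,
$$\operatorname{tr}\tilde G\Sigma_A=1+\sum_{i\ge1}\big[(1+s_i)w_{-,i}+t_i^2w_{+,i}\big].$$
Put $c_i^\pm=(\sqrt{1+s_i}\,w_{-,i}\pm t_iw_{+,i})/\beta_i$. Then $\tilde G$ is the average of the two forms
$$z_1^2+\sum_i(c_i^+z_{i+1}+c_i^-z_i)^2\qquad\text{and}\qquad z_k^2+\sum_i(c_i^+z_i+c_i^-z_{i+1})^2 .$$
Each has determinant $\prod(c_i^+)^2$. Concavity of $\ln\det$ gives $\det\tilde G\Sigma_A\ge\prod(\beta_ic_i^+)^2$. Now (12) follows, because $f_\alpha$ is nondecreasing and $f_\alpha(\lambda)\le\lambda-\alpha-\alpha\ln(\lambda/\alpha)$.

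Let $N(x)=sq$ and $Q(x)=-2\ln b(x)$, and set
$$\bar g(x)=\Gamma(x,\sqrt{1-s})=1-\alpha+\alpha\ln\alpha-N(x)+\alpha Q(x).$$
We have $\mathbb E\Lambda_x=1-N$. Also $\Lambda_x=\frac14\big|\sqrt{1+s}\,(1+\zeta_x)+\sqrt{1-s}\,(1-\zeta_x)\big|^2$, and the linear function inside has no zero in the closed unit disc. Hence $\mathbb E\ln\Lambda_x=-Q$. It follows that $\bar g(x)=g_\alpha(x)$ whenever $\alpha\le1-s(x)$.

Define the continuous function
$$H(x)=\Gamma\Big(x,\ \sqrt{1-s(\max\{x,1.5\sqrt\alpha\})}\Big).$$
By (12), it satisfies condition 1. The next lemma is proved in the Appendix.

**Lemma 6.** *Let $0<\alpha\le1/16$.*

(i) *$Q$ is positive and decreasing, $Q'\ge-2/x$, and $Q'/N'\sim x/2$ as $x\to\infty$. With $w=1-e^{-x}$, we have $b\le1.116w$ and $-N'\le1-\frac23w-\frac19w^2$.*

(ii) *If $x\ge2\sqrt\alpha$ and $\bar g'(x)\ge0$, then $\bar g''(x)<0$.*

(iii) *$H'(x)\ge1-2.36\sqrt\alpha-\alpha/5$ for $0<x<2\sqrt\alpha$, $x\ne1.5\sqrt\alpha$.*

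Fix $r\ge\ln4$. For $h>0$ take $\alpha=b(h)^2e^{-2r}$ and $w=1-e^{-h}$. Then $\alpha\le1/16$ and $\sqrt\alpha\le0.279w$. So $h>2\sqrt\alpha$, and
$$\alpha<\frac{w^2}7\le\frac{h^2}{6+h^2}\le1-s(h).$$
Consequently $r_\alpha(h)=r$, and
$$\psi(r,h)=1-N(h)-b(h)^2e^{-2r},\qquad \partial_h\psi(r,h)=\bar g'(h)=g_\alpha'(h).\tag{13}$$

Suppose this derivative is nonnegative. By (ii), $H'>\bar g'(h)$ on $[2\sqrt\alpha,h)$ and $H'<\bar g'(h)$ on $(h,\infty)$. On $(0,2\sqrt\alpha)$, (iii) and (i) give
$$H'\ge1-0.66w-0.016w^2>-N'(h)\ge\bar g'(h).$$
Thus $T-H$ decreases strictly to zero on $(0,h]$ and increases strictly afterwards. The pair $(\alpha,h)$ is certified.

By (i), the derivative in (13) tends to $1$ as $h\to0$ and is negative for large $h$. If $\ell$ is finite and the derivative is nonnegative at $\ell$, take $h=\ell$. Otherwise take a zero of it in $(0,\ell)$. Either choice gives a matched pair. ∎

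At low rates most eigenvalues lie below the water level, and a determinant bound no longer suffices. Write $\operatorname{Re}M=(M+M^*)/2$ and
$$B=\operatorname{Re}\big(\operatorname{diag}(s_0,\dots,s_{k-1})\,U\big).$$
By Lemma 4, $F_\alpha(A)\le\operatorname{tr}f_\alpha(I+B)$. The following inequality bounds certain traces by treating each gap as if it belonged to a grid.

**Lemma 7.** *Let $0<\eta<1$. Let $\Phi$ be convex on $[-1,1]$, zero on $[-\eta,\eta]$, and of the form*
$$\Phi(\mu)=P(\mu)-\int_{-\eta}^{\eta}\nu(\xi)\ln|\mu-\xi|\,d\xi,$$
*where $\nu\ge0$ is bounded and $P$ is a real polynomial of degree at most $4$ with nonnegative coefficient of $\mu^4$. Then*
$$\operatorname{tr}\Phi(B)\le\sum_{i=1}^{k-1}\mathbb E\,\Phi(s_iY_{h_i}).$$

*Proof.* Let $W=\operatorname{diag}(\sigma_i)U$, where the $\sigma_i$ are complex and $\eta\le|\sigma_i|\le1$. Take $\sigma_0=\eta e^{\mathrm i\omega}$, and let $\langle\cdot\rangle$ denote the average over $\omega$. We first prove
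$$\langle\operatorname{tr}\Phi(\operatorname{Re}W)\rangle\le\sum_{i=0}^{k-1}\mathbb E\,\Phi\big(\operatorname{Re}(\sigma_i\zeta_{h_i})\big).\tag{14}$$

*The polynomial part.* The matrix $W^m$ is a polynomial in $\sigma_0$, so its average is its value at $\sigma_0=0$. At that value $W$ is lower triangular. Hence
$$\langle(W^m)_{ii}\rangle=(-\sigma_iq_i)^m=\mathbb E(\sigma_i\zeta_{h_i})^m.\tag{15}$$
Also $WW^*=\operatorname{diag}(|\sigma_i|^2)$.

Expand $(W+W^*)^m$ into words, for $m\le4$. If one of the two letters occurs at most once in a word, then (15) and cyclicity show that its averaged trace equals the sum over $i$ of the corresponding moments of $\sigma_i\zeta_{h_i}$. The remaining words have length four, and their traces are
$$\operatorname{tr}(WW^*)^2=\sum|\sigma_i|^4\qquad\text{or}\qquad\operatorname{tr}(W^*W\cdot WW^*)\le\sum|\sigma_i|^4,$$
the latter by Cauchy–Schwarz. So (14) holds with $P$ in place of $\Phi$.

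*The logarithmic part.* Fix $|\xi|<\eta$. In the coordinates $z$, the Hermitian form $\xi I-\operatorname{Re}W$ is a tridiagonal matrix plus the corner entries $-\sigma_0/2$ and $-\bar\sigma_0/2$. The off-diagonal entries of the tridiagonal part have moduli $|\sigma_i+2\xi q_i+\bar\sigma_iq_i^2|/(2\beta_i^2)$. Returning to the coordinates $p$ multiplies the determinant by $\prod\beta_i^2$.

Thus $\det(\xi I-\operatorname{Re}W)$ is a trigonometric polynomial of degree one in $\omega$, whose leading coefficient has modulus
$$\prod_{i=0}^{k-1}\tfrac12|\sigma_i+2\xi q_i+\bar\sigma_iq_i^2|.$$
By Jensen's formula, $\langle\ln|\det(\xi I-\operatorname{Re}W)|\rangle$ is at least the logarithm of this product.

Since $|\xi|<|\sigma_i|$, both zeros of $\sigma_i\zeta^2-2\xi\zeta+\bar\sigma_i$ lie on the unit circle. The logarithm of its modulus is therefore the Poisson integral of its boundary values, and
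$$\mathbb E\ln\big|\xi-\operatorname{Re}(\sigma_i\zeta_{h_i})\big|=\ln\tfrac12|\sigma_iq_i^2+2\xi q_i+\bar\sigma_i|.$$
These are the logarithms of the factors above. Integrating against $-\nu$ completes the proof of (14).

*Removing the condition $|\sigma_i|\ge\eta$.* If $s_i\ge\eta$, take $\sigma_i=s_i$. For the other $i\ge1$, take $\sigma_i=s_i\pm\mathrm i\sqrt{\eta^2-s_i^2}$ with independent fair signs. Then $\operatorname{Re}W$ has mean $B$. The map $M\mapsto\operatorname{tr}\Phi(M)$ is convex, so $\operatorname{tr}\Phi(B)$ is at most the mean of the left side of (14). On the right side, all terms with $|\sigma_i|=\eta$ vanish. ∎

**Lemma 5, case (b).** Write $\alpha=2-\varepsilon$, $m=1-\varepsilon$ and $c=1+4\varepsilon$. Throughout, $\varepsilon$ is smaller than a suitable absolute constant.

*Step 1: a test function.* For $m\le\eta<1$, define $\Phi_\eta$ by $\Phi_\eta(0)=0$ and
$$\Phi_\eta'(\mu)=\operatorname{sgn}(\mu)\,(\mu+c)^2\sqrt{(\mu^2-\eta^2)^+}.$$
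Convexity is clear for $\mu\ge-\eta$. At $\mu=-t\in[-1,-\eta)$ it amounts to $t(c-t)\ge2(t^2-\eta^2)$. This holds because $4\varepsilon t$ lies between the two sides.

Off the cut $[-\eta,\eta]$, the function $(z+c)^2\sqrt{z^2-\eta^2}$ is a monic cubic plus $\int\nu(\xi)(\xi-z)^{-1}d\xi$, with $\nu(\xi)=\pi^{-1}(\xi+c)^2\sqrt{\eta^2-\xi^2}$. Integrating and taking real parts shows that $\Phi_\eta$ has the form required in Lemma 7.

For $t\in[m,1]$, write
$$\frac{f_\alpha'(1+t)}{(t+c)^2}=\frac{t-m}{(1+t)(t+c)^2}=j(t^2-m^2).$$
Then $j(0)=0$, $j'(0)\to1/16$ as $\varepsilon\to0$, and $j''$ is bounded uniformly in $\varepsilon$. Abel inversion gives
$$j(\tau)=\int_0^\tau\sqrt{\tau-v}\;\varpi(v)\,dv,\qquad \varpi(v)=\frac2\pi\Big(\frac{j'(0)}{\sqrt v}+\int_0^v\frac{j''(v')\,dv'}{\sqrt{v-v'}}\Big).$$
Since $v\le2\varepsilon$, we have $\varpi>0$. Hence the conclusion of Lemma 7 holds for the convex function
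$$\Phi=\int_0^{1-m^2}\Phi_{\sqrt{m^2+v}}\ \varpi(v)\,dv .$$

By construction $\Phi(\mu)=f_\alpha(1+\mu)+\chi(\mu)$, where $\chi=0$ on $[-m,1]$ and
$$\chi'(-t)=-f_\alpha'(1+t)\Big(\frac{c-t}{c+t}\Big)^2,\qquad m\le t\le1 .$$
The function $\chi$ is convex, because it equals $\Phi$ on $[-1,0]$. Since $f_\alpha''\le1$ and $c-t\le5\varepsilon$,
$$0\le\chi''\le7\varepsilon^2,\qquad -7\varepsilon^3\le\chi'\le0.\tag{16}$$

*Step 2: subtracting $\chi$.* Fix $h$ and write $\hat s=s(h)$. Let $U_\omega=\operatorname{diag}(e^{\mathrm i\omega},1,\dots,1)U$ and $B_\omega=\hat s\operatorname{Re}U_\omega$. Since $s_0=0$, we have $B=\operatorname{Re}(\operatorname{diag}(s_i)U_\omega)$. Convexity gives
$$\operatorname{tr}\chi(B)\ge\operatorname{tr}\chi(B_\omega)+\operatorname{tr}\big[\chi'(B_\omega)(B-B_\omega)\big].$$
The right side is a sum of diagonal entries of continuous functions of the unitary matrix $U_\omega$. As in (15), $\langle\varphi(U_\omega)_{ii}\rangle=\mathbb E\varphi(\zeta_{h_i})$ for powers and their conjugates, and hence for all continuous $\varphi$. Therefore
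$$\operatorname{tr}\chi(B)\ge\sum_{i=0}^{k-1}\mathbb E\big[\chi(\hat sY_{h_i})+(s_i-\hat s)Y_{h_i}\chi'(\hat sY_{h_i})\big].$$
Subtracting this from the bound on $\operatorname{tr}\Phi(B)$ gives
$$F_\alpha(A)\le\mathcal E(\infty)+\sum_{i=1}^{k-1}\big(g_\alpha(h_i)+\mathcal E(h_i)\big),$$
where
$$\mathcal E(x)=\mathbb E\big[\chi(s(x)Y_x)-\chi(\hat sY_x)-(s(x)-\hat s)Y_x\chi'(\hat sY_x)\big].$$

We need two bounds on $\mathcal E$. From (16) and $|s'(x)|\le x/3$,
$$\mathcal E(x)\le\tfrac72\varepsilon^2\Big(\frac{x^2-h^2}6\Big)^2.\tag{17}$$
For $h\le x\le\infty$ we have $\chi(s(x)Y_x)\le\chi(\hat sY_x)$. By (3), $\mathbb P(Y_x<-m)\le\pi^{-1}\coth(x/2)\arccos m$. By (20) in the Appendix, $(1-s(x))\coth(x/2)\le1$. Hence, uniformly in $h$ and $x\ge h$,
$$\mathcal E(x)\le7\varepsilon^3(1-s(x))\,\mathbb P(Y_x<-m)=O(\varepsilon^{7/2}).\tag{18}$$
In particular, $H=g_\alpha+\mathcal E$ satisfies condition 1.

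*Step 3: the shape of $g_\alpha$.* Let $d=(s(x)-m)^+$. In the integrals against (3), substitute $s(1-\cos\theta)=d\tau^2$, $-1\le\tau\le1$. The function $f_\alpha$ has a double zero at $\alpha$, and $\ln(\lambda/\alpha)$ has a simple one. So
$$g_\alpha(x)=d^{5/2}J(x^2,\varepsilon)\sinh x,\qquad r_\alpha(x)=d^{3/2}J_1(x^2,\varepsilon)\sinh x,\tag{19}$$
both being zero when $d=0$. Here $J$ and $J_1$ are analytic near the origin, with $J(0,0)=\sqrt2/(15\pi)$ and $J_1(0,0)=\sqrt2/(12\pi)$.

Rescale by setting
$$\gamma_\varepsilon(y)=\frac{g_\alpha(\sqrt{6\varepsilon}\,y)}{\sqrt6\,J(0,0)\,\varepsilon^3}.$$
Since $1-s(x)=x^2/6+O(x^4)$, we have $\gamma_\varepsilon(y)\to\gamma(y)=y\big((1-y^2)^+\big)^{5/2}$ uniformly on $[0,\infty)$. On $[-0.6,0.6]$, formula (19) extends $\gamma_\varepsilon$ to an odd function, and the convergence holds with three derivatives.

The limit $\gamma$ increases up to $1/\sqrt6$ and is nonincreasing afterwards. On $[0,0.6]$,
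$$\gamma''(y)=-15y\sqrt{1-y^2}\,(1-2y^2)\le-3.36y .$$
Hence $\gamma_\varepsilon''\le-3y$ on $[0,0.6]$, and $\gamma_\varepsilon$ has a unique maximizer $y_\varepsilon\to1/\sqrt6$. So $g_\alpha$ has a unique maximizer $h_\alpha\sim\sqrt\varepsilon$, which depends continuously on $\alpha$.

*Step 4: certification.* Let $0<h\le h_\alpha$, so that $g_\alpha'(h)\ge0$. Write $h=\sqrt{6\varepsilon}\,y$ and $x=\sqrt{6\varepsilon}\,y'$, and measure all quantities in the units of $\gamma_\varepsilon$.

If $y'\le0.6$, then $T-g_\alpha\ge\frac12(y'-y)^2(y'+y)$. By (17), $\mathcal E=O(\varepsilon)(y'-y)^2(y'+y)^2$.

If $y'\ge0.6$, then $T(x)\ge T(h_\alpha)\ge g_\alpha(h_\alpha)$. Hence $T-g_\alpha\ge\gamma(1/\sqrt6)-\gamma(0.6)-o(1)$, which is bounded below by a positive constant. By (18), $\mathcal E=O(\sqrt\varepsilon)$.

These estimates are uniform in $h$. So there is $\alpha_1<2$ such that $(\alpha,h)$ is certified whenever $\alpha_1\le\alpha<2$ and $0<h\le h_\alpha$.

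Finally, $\alpha\mapsto r_\alpha(\min(\ell,h_\alpha))$ is continuous on $[\alpha_1,2)$ and tends to $0$ as $\alpha\to2$. By (19), its value at $\alpha_1$ is at least $r_0\min(1,\ell)$ for an absolute constant $r_0>0$. It therefore takes every value $r$ allowed by (b), and this gives a matched pair. ∎

**Proposition 3.** The formula for $\psi$ is (13). At $h^*(r)$ we have $e^{2r}=b^2Q'/N'$. By Lemma 6(i), the right side is bounded on bounded sets and asymptotic to $x/2$ at infinity. Hence $h^*(r)\sim2e^{2r}$.

For small $r$ we have $h^*(r)=h_\alpha$, where $r=r_\alpha(h_\alpha)$. This function of $\alpha$ is positive and continuous on $[\alpha_1,2)$, so $\alpha\to2$ as $r\to0$. At $h_\alpha\sim\sqrt\varepsilon$ we have $d\sim5\varepsilon/6$, and (19) gives
$$r\sim\frac{\sqrt2}{12\pi}\Big(\frac56\Big)^{3/2}\varepsilon^2 .$$
This is the stated asymptotic formula for $h^*(r)$. Lastly, $2\alpha r\le\psi(r,h^*(r))\le4r$. ∎

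## Appendix: Proof of Lemma 6

Let $u=\coth x-1/x$ be the Langevin function. It is increasing and concave on $(0,\infty)$, with $0<u<1$, $u\le x/3$ and $u'\le\min(1/3,1/x^2)$. Direct differentiation gives
$$s'=-us,\qquad N'=-(1+u)N,\qquad N''=\frac{2us^2}{x},\qquad \varkappa:=-\frac{N''}{N'}=1+u-\frac{u'}{1+u}\ge\frac23 .$$
We also have $1-u=(1-N)/x$ and $x^2/(6+x^2)\le1-s\le x^2/6$. Comparing Taylor coefficients shows that $\sinh x/x\le(\cosh x+2)/3$, which is equivalent to
$$(1-s)\coth^2(x/2)\le1-s/3.\tag{20}$$

**Part (i).** By (20),
$$b/w\le\tfrac12\big(\sqrt{1+s}+\sqrt{1-s/3}\big)\le\tfrac12\big(\sqrt2+\sqrt{2/3}\big)<1.116 .$$
From $\varkappa\ge2/3$ and $N'(0)=-1$ we get $-N'\le(1-w)^{2/3}\le1-\frac23w-\frac19w^2$.

The function $(1-s)/x^2$ decreases, because $xu\le x^2/3\le2(1/s-1)$. So do $w_-/x$, $w_+$ and $1+s$. Hence $b/x$ decreases, that is, $Q'\ge-2/x$.

Write $s=\sin2\phi$ with $0<\phi<\pi/4$. Then $b=\cos\phi-q\sin\phi$, and
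$$Q=-2\ln\cos\phi-2\ln(1-q\tan\phi)=\frac{s^2}4+sq+\frac{3s^4}{32}+\frac{s^3q}4+\frac{s^2q^2}4+\cdots.\tag{21}$$
Both $-\ln\cos\phi$ and $\tan\phi$ have nonnegative Taylor coefficients in $s$. Thus (21) is a series with nonnegative coefficients in monomials $s^aq^{a'}$, where $a\ge a'$ and $a+a'$ is even. In particular $Q$ is positive and decreasing. As $x\to\infty$, $Q'/N'\sim(s^2/2)/(2sq)\sim x/2$.

**Part (ii).** We have
$$\frac{b^2}{qx^2s}=\frac{\sinh2x-2x}{2x^3}+\frac{\sinh x}x\sqrt{\frac{\sinh x-x}{x^3}\Big(1+\frac{\sinh x}{x}\Big)} .$$
The functions $\sinh x/x=\int_0^1\cosh(xt)\,dt$ and $(\sinh x-x)/x^3=\frac12\int_0^1(1-t)^2\cosh(xt)\,dt$ are log-convex. Hence so is the right side, and $Q''\le2/x^2+u'$. Recall that $\bar g''=-N''+\alpha Q''$. We treat three ranges of $x$.

*The range $2\sqrt\alpha\le x\le0.7$.* Here $\alpha Q''\le\frac12+\frac1{48}<0.53$. The function $N''$ decreases, and $N''(0.7)>0.54$.

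*The range $0.7\le x\le3.5$.* Here $\alpha x^2Q''\le3/16$. The function $x^2N''=2xus^2$ is log-concave, and it exceeds $0.22$ at both endpoints.

*The range $x\ge3.5$.* Here
$$q\le s/7,\qquad s^2<0.045,\qquad xs^2<0.16,\qquad u>0.7,\qquad 1-u>0.99/x .$$
Let $M=s^aq^{a'}$ be a monomial in (21), and put $d=au+a'$. Then $M'=-dM$ and $M''=(d^2-au')M$. Since $d\le a(1+u)$,
$$M''+\varkappa M'\le d(d-1-u)M .$$
The right side is zero for $sq$ and equals $-2u(1-u)s^2$ for $s^2$. For a monomial of degree $n\ge4$, it is at most $n(n-2)M$.

The terms of degree four in (21) sum to at most $0.135s^4$. At $(s,q)=(1,1/7)$ the whole series equals $\ln2+2\ln(7/6)$, and its terms of degree at least six sum to less than $0.48$. Therefore
$$Q''+\varkappa Q'\le-\tfrac12u(1-u)s^2+8(0.135)s^4+24(0.48)s^6\le\frac{s^2}x\big(-0.34+1.6\,xs^2\big)<0 .$$
It follows that $\bar g''<-\varkappa\bar g'$ in this range, which completes (ii).

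**Part (iii).** Since $N''\le2/3$, we have $-N'\ge1-2x/3$. For $1.5\sqrt\alpha<x<2\sqrt\alpha$, this gives
$$H'=\bar g'\ge1-\tfrac23x-\frac{2\alpha}x\ge1-\tfrac73\sqrt\alpha .$$

For $x<1.5\sqrt\alpha$ we have $H(x)=\Gamma(x,t)$ with $t^2=1-s(1.5\sqrt\alpha)$ fixed. The bounds on $1-s$ give $\sqrt2\,t\ge0.85\sqrt\alpha$ and $t^2/2\le\alpha/5$. The first two terms of $\Gamma$ satisfy
$$\big((1+s)w_-\big)'=\frac q2+\frac1{1+e^x}-\frac{xe^x}{(1+e^x)^2}\ge1-x,\qquad (t^2w_+)'\ge-\frac\alpha5 .$$
The argument of the logarithm in $\Gamma$ is $t+(1-q)v$, where $v=(\sqrt{1+s}-t)/2$ is decreasing and lies in $(0,1/\sqrt2)$. Its logarithmic derivative is at most
$$\frac{qv}{t+(1-q)v}\le\frac1{\sqrt2\,t+x}.$$
Hence
$$H'\ge1-\frac\alpha5-\Big(x+\frac{2\alpha}{x+0.85\sqrt\alpha}\Big).$$
The expression in parentheses is convex in $x$, and it is less than $2.36\sqrt\alpha$ at $x=0$ and at $x=1.5\sqrt\alpha$. This proves (iii). ∎
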